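\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tA}{\tilde{A}}

\begin{document}
\title{Order-Optimal Queue Length in Collocated Networks with Multiple Service Frequency Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multimedia flows in wireless networks need regular service.
A service frequency constraint provides it by scheduling a link in every frame of a prescribed length, even when the link has nothing to send.
Zheng, Cai, Li and Gao described the rates that a collocated network can carry under such constraints, and asked how the queue length depends on the rates and frame lengths.
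This paper answers their question up to absolute constant factors and an additive term of the order of one arrival batch per link.
We assume only that arrivals are i.i.d.\ over time, have finite third moments, and lie strictly inside the capacity region.
We give a formula for the least mean total queue length of a collocated network, and a policy that attains it without any knowledge of the traffic.
In contrast, the known maximum weight policy can lose a factor proportional to the number of links, for every fixed choice of weights.
Finally, on an arbitrary conflict graph, we show that links whose guaranteed rates cover their mean traffic need not be observed at all, provided that their traffic is independent of the rest.
Running any policy on simulated arrivals for these links multiplies their mean queue lengths by at most six, up to an additive term of the same order.
\end{abstract}

\section{Introduction}
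Wireless networks carry many audio and video flows, and these flows are not satisfied by a long-term throughput guarantee.
Zheng, Cai, Li and Gao \cite{zheng} model their needs by \emph{service frequency constraints}: link $i$ must be scheduled at least once in each of its frames of $\delta_i$ slots.
For a collocated network, where one of $N$ links transmits at a time, they describe the capacity region and propose the Multi-Stage Maximum Weight policy (MSMW).
It serves the frames first and gives each remaining slot to a longest queue.
They leave two related questions for future work.
How exactly do the network parameters influence the queue length?
What is the effect of the correlation between arriving rates and service frequencies?

These questions are harder than they are without constraints, where a collocated network behaves like a single queue.
A compulsory slot is wasted if it finds an empty queue.
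Serving a packet early may therefore destroy capacity later, and a good scheduler deliberately keeps a stock of packets at each link.
A link whose traffic is far above its guaranteed rate needs a small stock.
A link whose traffic equals its guaranteed rate needs a very large one.
All these stocks draw on the same spare capacity, and their right sizes cannot be read from the current queue lengths.

Suppose that arrivals are i.i.d.\ over time with finite third moments.
Different links may have different distributions and may be dependent.
Let $B$ be the additive term defined in Section III, which is at most $3N$ for Poisson or Bernoulli packets of unit size.
The main contributions are as follows.
\begin{itemize}
\item For a collocated network and any traffic strictly inside its capacity region, we define a number $\Phi$ by one scalar equation.
The least mean total queue length $J^*$ satisfies $J^*+B\asymp\Phi$.
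The constants are absolute: they do not depend on $N$, the frames, the load or the distributions (Theorem \ref{thm:main}).
\item We design a policy whose mean total queue length is $O(J^*+B)$ in all these networks.
It has no parameters and knows only the frame lengths.
It compares each queue with the service that the link has recently wasted.
\item For all frame lengths with $\sum_i1/\delta_i<1$ and all fixed weights, there is traffic on which weighted MSMW is worse than the new policy by a factor $\Omega(N)$ (Theorem \ref{thm:mw}).
\item On every conflict graph, if each guaranteed rate covers the mean traffic of its link, then any policy with mean total queue length $J$ can be replaced by a random timetable, drawn in advance, that achieves $6J+129B$.
Theorem \ref{thm:general} proves a link-by-link version that also allows other traffic.
\end{itemize}

Section II reviews earlier work, and Section III gives the model.
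Section IV presents the policy and the matching bounds.
Section V discusses the formula and treats general networks.
Section VI compares the policy with MSMW, and Section VII concludes.

\section{Related Works}
Maximum weight scheduling is throughput-optimal \cite{te}.
It also minimizes workload in the heavy-traffic limit of a fixed network with a single bottleneck \cite{stolyar}.
Xie \emph{et al.} \cite{xie} study optimal response time in heavy traffic by comparison with a pooled queue.
Hurtado-Lange and Maguluri \cite{hm} analyze maximum weight scheduling with several bottlenecks.
These results concern limits for a fixed network, whereas we need bounds that are uniform in both size and load.

Li, Li and Eryilmaz \cite{lle} improve service regularity by adding the time since the last service to the weight.
Their guarantees hold on average.
The hard constraints studied here are those of \cite{zheng}.
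Theorem 5 of \cite{zheng} states an upper bound on the queue length of MSMW.
We show in Section V that no policy satisfies that bound in general.

The closest work is that of Tsitsiklis and Xu \cite{tx,xu}.
They consider identical Poisson queues, each with a local server, and one central server that helps a longest queue.
They find the exact steady state as the number of queues tends to infinity, and discover that delay grows only logarithmically in heavy traffic.
Guaranteed slots play the role of their local servers, and the logarithm in our formula is the same phenomenon.
Banerjee, Budhiraja and Estevez \cite{bbe} obtain explicit diffusion limits for a related routing model with identical servers and little flexibility.
These works give exact constants for symmetric systems in a limit.
To our knowledge, a constant-factor characterization for finite heterogeneous systems, or one policy that is order-optimal for all of them, has not been given.

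Several ideas used below come from elsewhere.
Safety stocks that prevent idleness appear in Bell and Williams \cite{bw} and Meyn \cite{meyn}.
Bounding queues through the drift of test functions goes back to Kingman \cite{kingman}; see also \cite{es}.
Our priority is the age of an earlier wasted slot, which resembles the LRU-$K$ caching rule \cite{lruk}, except that here $K$ depends on the queue length.
Running an adaptive policy on an independent sample is a known way to bound adaptivity gaps in stochastic probing \cite{gns}.

\section{Network Model and Preliminaries}
\subsection{Network Model}
There are $N$ links and a conflict graph.
In slot $t=1,2,\dots$ a set of nonconflicting links is scheduled, and $s_i(t)\in\{0,1\}$ indicates whether it contains link $i$.
The network is \emph{collocated} if all links conflict.

Let $A_i(t)\ge0$ be the work that arrives at link $i$ in slot $t$.
As in \cite{zheng}, work is measured in slots of transmission time, so link rates and channel qualities are absorbed into $A_i(t)$.
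The vectors $A(t)$ are i.i.d.\ with finite third moments.
Put
\begin{gather*}
\rho_i=EA_i(t),\qquad \tA_i(t)=A_i(t)-\rho_i,\qquad v_i=E\tA_i(t)^2,\\
b_i=1+E|\tA_i(t)|^3/v_i,\qquad B=\textstyle\sum_i b_i,
\end{gather*}
with $b_i=1$ if $v_i=0$.
The number $b_i$ measures the size of a batch.
For Poisson or Bernoulli packets of size $h$, with at most one packet per slot on average, $b_i\le1+2h$.

Queues start empty and evolve by
\begin{align*}
Q_i(t)&=\big(Q_i(t-1)+A_i(t)-s_i(t)\big)^+\\
&=Q_i(t-1)+A_i(t)-s_i(t)+W_i(t).
\end{align*}
This defines the \emph{waste} $W_i(t)\in[0,1]$, which is positive only if $Q_i(t)=0$.
We set $W_i(t)=0$ for $t\le0$.
In \cite{zheng} the queue is measured before service, which adds $\rho_i$ to its mean.

\begin{definition}
A policy is \emph{admissible} if its decision in slot $t$ depends only on $A(1),\dots,A(t)$ and an independent random seed, and it schedules each link $i$ in every frame $(k\delta_i,(k+1)\delta_i]$, $k\ge0$.
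With $\bar Q(t)=\sum_iQ_i(t)$, its mean total queue length is
\[
J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}E\bar Q(t).
\]
We define $J_i(\pi)$ in the same way from $Q_i$, and let $J^*$ be the infimum of $J(\pi)$ over admissible policies.
\end{definition}

The policies in this infimum may know the arrival distribution.

The \emph{guaranteed rate} of link $i$ is $d_i=1/\delta_i$.
The link is \emph{covered} if $\rho_i\le d_i$, and then we write $a_i=d_i-\rho_i$.
Let $\cC$ and $\cU$ be the sets of covered and uncovered links.
For a collocated network we always assume
\begin{equation}\label{eq:gamma}
\gamma:=1-\sum_i\max\{\rho_i,d_i\}>0 .
\end{equation}
This is the capacity condition of \cite{zheng}, and $\gamma$ is the spare capacity.

\subsection{Preliminaries}
For a sequence $f$, let $f(u,t]=\sum_{u<r\le t}f(r)$.
A set used as a subscript denotes a sum over that set.
We write $\|Z\|=(EZ^2)^{1/2}$, and $\asymp$ means equality up to absolute constant factors.
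The history up to time $t$, including the seed, is $\cF_t$.

Write $s_i=M_i+G_i$, where $M_i$ indicates the first service in a frame and $G_i$ indicates an \emph{extra} service.
Under an admissible policy, on any conflict graph,
\begin{equation}\label{eq:M}
|M_i(0,t]-d_it|\le1 .
\end{equation}
Let $X_i(t)=A_i(t)-d_i$. It follows that
\begin{equation}\label{eq:bal}
\big|Q_i(t)-Q_i(u)-(X_i-G_i+W_i)(u,t]\big|\le2 .
\end{equation}
Take $u$ to be the last time in $[r,t]$ at which the queue is empty, or $u=r$ if there is none. Then $W_i(u,t]=0$, so
\begin{equation}\label{eq:up}
Q_i(t)\le Q_i(r)+2+\max_{r\le u\le t}X_i(u,t].
\end{equation}

We use the following classical result.

\begin{theorem}[Liu and Layland \cite{ll}]\label{thm:edf}
Suppose that $\sum_id_i\le1$.
In each slot, among the links not yet served in their current frames, serve one whose frame ends first.
Then every link is served in every frame.
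\end{theorem}

We also need two moment bounds of Kingman's type.

\begin{lemma}\label{lem:walk}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with mean zero, variance $v$, and $E|\zeta_1|^3\le(b-1)v$, where $b\ge1$.
For $0<\alpha\le1$, let $S_n=\max_{0\le j\le n}(\zeta_1+\dots+\zeta_j-\alpha j)$. Then
\[
ES_n\le\tfrac12(v/\alpha+1),\qquad \|S_n\|\le\sqrt2\,(v/\alpha+b).
\]
\end{lemma}
\begin{IEEEproof}
We have $S_{n+1}\ge S_n$, and $S_{n+1}$ is distributed as $(S_n+z)^+$, where $z$ is an independent copy of $\zeta_1-\alpha$.
Hence $ES_n^2\le E(S_n+z)^2$, which gives $2\alpha ES_n\le v+\alpha^2$.

For $x\ge0$, Taylor's formula gives $((x+z)^+)^3\le x^3+3x^2z+3xz^2+|z|^3$.
The same argument with cubes therefore yields
\[
3\alpha ES_n^2\le3(v+\alpha^2)ES_n+4\big((b-1)v+\alpha^3\big).
\]
Thus $ES_n^2\le(\frac12+\frac43)(v/\alpha+b)^2$.
\end{IEEEproof}

\section{Multi-Stage Longest Look-back Scheduling Policy}
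In this section the network is collocated.
We first define the quantity $\Phi$.
We then describe the \emph{Multi-Stage Longest Look-back} policy (MSLL), and bound both its queue length and that of every other policy in terms of $\Phi$.

\subsection{The Queue Length Formula}
For an uncovered link with $P(A_i(t)<d_i)>0$, let $\theta_i$ be the unique positive root of
\[
Ee^{-\theta X_i(t)}=1 .
\]
For a horizon $T>0$, define the \emph{reserve} of link $i$ by
\[
R_i(T)=\begin{cases}
\min\{\sqrt{v_iT},\,v_i/a_i\}, & i\in\cC,\\[2pt]
\theta_i^{-1}\ln\big(1+\theta_i\sqrt{v_iT}\big), & i\in\cU .
\end{cases}
\]
Here $v_i/0=\infty$, and $R_i=0$ for an uncovered link with $A_i(t)\ge d_i$ almost surely.
Informally, $R_i(T)$ is the stock that link $i$ carries through the fluctuations of $T$ slots.
Let $V$ be the variance of $A_\cU(t)$, and put
\[
R(T)=B+\sqrt{VT}+\sum_iR_i(T).
\]
The function $R$ is continuous, and $R(T)/\sqrt T$ is nonincreasing.
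Hence $R(T)/T$ decreases strictly from $\infty$ to $0$.

\begin{definition}
Let $T^*$ be the unique solution of
\begin{equation}\label{eq:fix}
R(T^*)=\gamma T^*,
\end{equation}
and let $\Phi=\gamma T^*$.
\end{definition}

Thus $T^*$ is the horizon over which the spare capacity just pays for all the reserves.
Note that $T^*\ge\Phi\ge B\ge N$.

\subsection{MSLL Scheduling Policy}
MSLL keeps the first stage of MSMW and replaces its weight.
The \emph{look-back} of link $i$ at time $t$ is the least integer $\ell\ge0$ such that
\begin{equation}\label{eq:look}
W_i(t-\ell,t]\ge2\big(Q_i(t)-1\big).
\end{equation}
We denote it by $L_i(t)$, with $L_i(t)=\infty$ if no such integer exists.
A long look-back means that the link holds more work than its recent waste justifies.
Slot $t+1$ is assigned in two phases.

\textit{Phase 1: Update.}
Record the waste of slot $t$ and compute all $L_i(t)$.

\textit{Phase 2: Scheduling.}
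If some link has not been served in its current frame, serve such a link whose frame ends first.
Otherwise serve a link with the longest look-back.
Break ties by link number.

MSLL schedules exactly one link in each slot, and it is admissible by Theorem \ref{thm:edf}.

For example, let $t=110$.
Suppose that link 1 has queue length 3 and has wasted exactly the slots 70, 80, 90 and 100.
Suppose that link 2 has queue length 2 and has wasted exactly the slots 10 and 60.
Then $L_1=41$ and $L_2=101$.
An extra service goes to the shorter queue, since link 1 appears to need its stock.

A binary search in the cumulative waste finds each look-back, so slot $t$ takes $O(N\log t)$ operations.
The proof below only tests whether a look-back exceeds one value $T=O(T^*)$.
If an upper bound on this value is known, older history can be discarded.

\subsection{Performance of MSLL in Collocated Networks}
The policy does not know $T^*$.
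It succeeds because, for every $T$ at once, it prefers the links whose look-back exceeds $T$.
Lemmas \ref{lem:path}--\ref{lem:upper} turn this into an upper bound.
Lemmas \ref{lem:single} and \ref{lem:lower} give the lower bound.

Fix integers $T\ge1$ and $t_0\ge T$, and let $t_1=t_0+T$.
Call a time $t$ \emph{calm} if $L_i(t)\le T$ for all $i$.
Let $s$ be the last calm time in $[t_0,t_1]$, or $s=t_0$ if there is none.
For $s<u<t_1$, an extra service in slot $u+1$ goes to a link with $L_i(u)>T$. Hence
\begin{equation}\label{eq:key}
G_i(u+1)=1\ \Longrightarrow\ W_i(u-T,u]\le2Q_i(u).
\end{equation}

For an uncovered link, define the largest shortfall of arrivals,
\[
D_i=\max_{t_0\le u\le t\le t_1}\big(-X_i(u,t]\big).
\]
For a covered link and $t'\in\{t_0-T,t_0\}$, let $r=r_i(t')$ be the first time in $[t',t_1]$ with $Q_i(r)\le1$, or $r=t_1$ if there is none. Put
\[
Y_i(t')=\max_{0\le j\le2T}\big(|\tA_i(r,r+j]|-a_ij/12\big).
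\]
The next lemma says that after time $s$, uncovered links waste little and covered links take little extra service.

\begin{lemma}\label{lem:path}
On every sample path of MSLL:

(a) $W_i(s,t_1]\le2D_i+6$ for $i\in\cU$;

(b) $G_i(\max\{r_i(t'),s\},t_1]\le6Y_i(t')+9$ for $i\in\cC$.
\end{lemma}
\begin{IEEEproof}
We omit the index $i$.

(a) We may assume that there is waste in $(s,t_1]$.
Let $t$ be the last slot of this interval with waste, so that $Q(t)=0$.
If there is no extra service in $(s+1,t]$, then \eqref{eq:bal} gives $W(s,t]\le D+3$.
Otherwise let $u+1$ be the last such service.
By \eqref{eq:bal}, $Q(u)+W(u,t]\le D+3$.
By \eqref{eq:key}, $W(s,u]\le2Q(u)$.
Together these give $W(s,t]\le2D+6$.

(b) Let $r=r_i(t')$, $Y=Y_i(t')$ and $s'=\max\{r,s\}$.
We may assume that there is an extra service in $(s'+1,t_1]$.
Let $u+1$ be the last one. Since $r<t_1$, we have $Q(r)\le1$.
Put $\ell=u-r\le2T$ and $p=\max\{r,u-T\}$.
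Then $p\le s'$ and $u-p\ge\ell/2$.

The sum of $\tA$ over any subinterval of $(r,u]$ is at most $Z:=2Y+a\ell/6$.
So $X(p,u]\le Z-a\ell/2$, and \eqref{eq:up} gives $Q(p),Q(u)\le Z+3$.
By \eqref{eq:bal} and \eqref{eq:key},
\begin{align*}
G(p,u]&\le Q(p)-Q(u)+X(p,u]+W(p,u]+2\\
&\le Q(p)+Q(u)+X(p,u]+2\\
&\le3Z+8-a\ell/2=6Y+8 .
\end{align*}
Finally, $G(s',t_1]\le G(p,u]+1$.
\end{IEEEproof}

These random bounds have the size of the reserves.
Let $Y_i^*=\max_{0\le j\le2T}(|\tA_i(0,j]|-a_ij/12)$.

\begin{lemma}\label{lem:fluct}
We have $\|D_i\|\le7R_i(T)+1$ for $i\in\cU$, and $\|Y_i^*\|\le34(R_i(T)+b_i)$ for $i\in\cC$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

We now show that in each block of $T$ slots the total queue length either drifts down or ends at a small value.

\begin{lemma}\label{lem:upper}
There is an absolute constant $C$ with $J(\mathrm{MSLL})\le C\Phi$.
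\end{lemma}
\begin{IEEEproof}
By \eqref{eq:gamma}, $1-d_\cC=\rho_\cU+\gamma$.
Since every slot is assigned, \eqref{eq:M} gives
\begin{equation}\label{eq:share}
\big|s_\cU(u,t]+G_\cC(u,t]-(\rho_\cU+\gamma)(t-u)\big|\le2N .
\end{equation}
Consequently,
\begin{align}
Q_\cU(t_1)\le{}&Q_\cU(s)+\tA_\cU(s,t_1]-\gamma(t_1-s)\notag\\
&+W_\cU(s,t_1]+G_\cC(s,t_1]+2N.\label{eq:cons}
\end{align}
For covered links, put
\[
K_i=\max_{t_0\le u\le t_1}X_i(t_0,u],\qquad H_i(t')=\max_{t'\le u\le t_1}X_i(u,t_1].
\]

\textit{Case 1: no time in $[t_0,t_1]$ is calm.}
Then $s=t_0$.
Take $i\in\cC$ and $r=r_i(t_0)$.
The waste in $(t_0,r]$ is at most 1, so \eqref{eq:bal} gives
\[
Q_i(r)+G_i(t_0,r]\le Q_i(t_0)+K_i+3 .
\]
Also $Q_i(t_1)\le Q_i(r)+2+H_i(t_0)$ by \eqref{eq:up}, and $G_i(r,t_1]\le6Y_i(t_0)+9$ by Lemma \ref{lem:path}(b).
Add these inequalities over $i\in\cC$ to \eqref{eq:cons}, and apply Lemma \ref{lem:path}(a).
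The result is $\bar Q(t_1)\le\bar Q(t_0)-\gamma T+\xi$, where
\begin{align*}
\xi={}&16N+|\tA_\cU(t_0,t_1]|+2D_\cU\\
&+\sum_{i\in\cC}\big(K_i+H_i(t_0)+6Y_i(t_0)\big).
\end{align*}

\textit{Case 2: the time $s$ is calm.}
Let $F$ be the maximum of $|\tA_\cU(u,t]|$ over $t_0-T\le u\le t\le t_1$.
By \eqref{eq:look}, the queue recursion and \eqref{eq:share},
\[
2Q_\cU(s)-2N\le W_\cU(s-T,s]\le Q_\cU(s)+\gamma T+F+2N .
\]
Hence $Q_\cU(s)\le\gamma T+F+4N$.
This is the reason for the factor 2 in \eqref{eq:look}.

Since $s$ is calm, a covered link either has $Q_i(s)\le1$ or has waste in $(s-T,s]$.
In both cases $r=r_i(t_0-T)$ satisfies $r\le s$ and $Q_i(r)\le1$.
So Lemma \ref{lem:path}(b) bounds $G_i(s,t_1]$, and \eqref{eq:up} gives $Q_i(t_1)\le H_i(t_0-T)+3$.
Now \eqref{eq:cons} yields $\bar Q(t_1)\le\gamma T+\eta$, where
\begin{align*}
\eta={}&18N+2F+2D_\cU\\
&+\sum_{i\in\cC}\big(H_i(t_0-T)+6Y_i(t_0-T)\big).
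\end{align*}

\textit{Drift.}
Both $\xi$ and $\eta$ are defined on every sample path, and the two cases give
\begin{equation}\label{eq:sq}
\bar Q(t_1)^2\le\big(\bar Q(t_0)-\gamma T+\xi\big)^2+(\gamma T+\eta)^2 .
\end{equation}
The time $r_i(t')$ is a bounded stopping time that is at least $t'$.
Given $\cF_{t'}$, the variable $Y_i(t')$ is therefore distributed as $Y_i^*$.
Given $\cF_{t'}$, the variable $H_i(t')$ is stochastically dominated by $Y_i^*$, by time reversal.
So is $K_i$ given $\cF_{t_0}$.
The variables $D_i$ and $\tA_\cU(t_0,t_1]$ are independent of $\cF_{t_0}$, and Doob's inequality gives $\|F\|\le4\sqrt{2VT}$.

By Lemma \ref{lem:fluct} and Minkowski's inequality, there is an absolute $C_1\ge1$ such that
\[
E(\xi^2\mid\cF_{t_0})^{1/2}\le C_1R(T),\qquad \|\eta\|\le C_1R(T).
\]
No independence between links is used here.
Choose $T=\lceil4C_1^2T^*\rceil$.
Then $R(T)\le\gamma T^*\sqrt{T/T^*}\le\gamma T/(2C_1)$.
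Taking expectations in \eqref{eq:sq} gives
\[
E\bar Q(t_0+T)^2\le E\bar Q(t_0)^2-\gamma T\,E\bar Q(t_0)+5(\gamma T)^2 .
\]
Sum over $t_0=T,\dots,n-1$, divide by $n$, and let $n\to\infty$.
We obtain $J(\mathrm{MSLL})\le5\gamma T\le25C_1^2\Phi$.
\end{IEEEproof}

We turn to arbitrary policies.
The next lemma shows that a link must either hold its reserve or use up a share $e_i$ of the spare capacity.

\begin{lemma}\label{lem:single}
Let $\pi$ be admissible with $J(\pi)<\infty$.
There are limits $q_i$ of the averages $\frac1n\sum_{t<n}EQ_i(t)$ along a common subsequence, and numbers $e_i\ge0$ with $\sum_ie_i\le\gamma$, such that:

(a) $v_i\le4(a_i+e_i)(q_i+3b_i)$ for $i\in\cC$;

(b) $R_i(T)\le8(q_i+3b_i+Te_i)$ for all $i$ and all real $T>0$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
Every admissible policy satisfies $\Phi\le1008\,(J(\pi)+B)$.
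\end{lemma}
\begin{IEEEproof}
Assume that $J=J(\pi)$ is finite.
By \eqref{eq:M}, the uncovered links receive at most $(\rho_\cU+\gamma)(t-u)+2N$ slots in $(u,t]$.
Hence $\bar Q(t)\ge S(t)-2N$, where
\[
S(t)=\max_{0\le u\le t}\big(\tA_\cU(u,t]-\gamma(t-u)\big).
\]
Write $S(t)=S(t-1)+\tA_\cU(t)-\gamma+I(t)$.
Then $S(t)I(t)=0$ and $0\le I(t)\le\rho_\cU+\gamma\le1$. Therefore
\begin{align*}
ES(t)^2+EI(t)^2={}&ES(t-1)^2-2\gamma ES(t-1)\\
&+V+\gamma^2 .
\end{align*}
By time reversal and Lemma \ref{lem:walk}, the first two moments of $S(t)$ increase to finite limits.
Thus $EI(t)^2\le EI(t)\to\gamma$, and $2\gamma\lim ES(t)\ge V-\gamma$.
It follows that $V/(2\gamma)\le J+3B$, and so
\[
\sqrt{VT}\le V/(2\gamma)+\gamma T/2\le J+3B+\gamma T .
\]
Add Lemma \ref{lem:single}(b) over all links and use $\sum_iq_i\le J$. This gives
\[
R(T)\le9J+28B+9\gamma T\qquad(T>0).
\]
At $T=T^*/324$ we have $R(T)\ge\Phi/18$ and $9\gamma T=\Phi/36$.
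Hence $\Phi\le36(9J+28B)$.
\end{IEEEproof}

Lemmas \ref{lem:upper} and \ref{lem:lower} together prove the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
For every collocated network, all frame lengths, and all i.i.d.\ arrival vectors with finite third moments and $\gamma>0$,
\[
\frac{\Phi}{1008}-B\ \le\ J^*\ \le\ J(\mathrm{MSLL})\ \le\ C\Phi .
\]
In particular, $J^*+B\asymp\Phi$ and $J(\mathrm{MSLL})\le1008\,C\,(J^*+B)$.
\end{theorem}

\section{Discussion}
Part A reads off from $\Phi$ how rates and service frequencies interact.
Part B shows that one consequence of the constraints persists on every conflict graph.

\subsection{Correlation of Arriving Rates and Service Frequencies}
Call a link \emph{matched} if $\rho_i=d_i$.

\begin{corollary}\label{cor:regimes}
Consider a collocated network.

(a) If all links are matched, then
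\[
J^*+B\asymp B+\frac1\gamma\Big(\sum_i\sqrt{v_i}\Big)^2 .
\]

(b) Let the links have independent Poisson arrivals of unit packets, each with rate $\rho/N$, and a common guaranteed rate $d/N$, where $\rho,d\in[\frac12,1)$. Then
\[
J^*+N\asymp\begin{cases}
\dfrac{N}{1-\rho}, & \rho\le d,\\[8pt]
\dfrac1{1-\rho}+\dfrac{N}{\rho-d}\ln\dfrac{1-d}{1-\rho}, & \rho>d .
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
Since $R(T)/\sqrt T$ is nonincreasing, changing $R$ by a bounded factor changes $\Phi$ by a bounded factor.
We may therefore solve \eqref{eq:fix} separately for each of the terms $B$, $\sqrt{VT}$ and $\sum_iR_i(T)$, and add the results.
This gives (a).

In (b), $B\asymp N$.
If $\rho\le d$, then $\gamma=1-d$, $V=0$ and $\sum_iR_i\asymp\min\{\sqrt{NT},N/(d-\rho)\}$.
This term contributes $N/\max\{1-d,d-\rho\}\asymp N/(1-\rho)$.

If $m=\rho-d>0$, then $\gamma=1-\rho$ and $V=\rho$, so $\sqrt{VT}$ contributes $\rho/\gamma$.
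The equation $\rho(1-e^{-\theta})=\theta d$ gives $\theta\asymp m$.
For the last term we thus solve $\gamma T=(N/m)\ln(1+x)$ with $x=m\sqrt{T/N}$.
This reads $x^2/\ln(1+x)=m/\gamma$, so $x\le m/\gamma\le x(1+x)$.
Hence $\ln(1+x)\asymp\ln(1+m/\gamma)$, which gives the second term of the claim.
That term is at least $N$.
\end{IEEEproof}

Part (a) has the form of Kleinrock's square-root formula for a \emph{static} division of capacity \cite{kleinrock}.
Matching each service frequency to the rate of its flow may look like the natural design, but it removes the gain from statistical multiplexing, up to a constant factor.

For instance, let $\delta_i=N+1$, with matched Poisson arrivals of unit packets.
Without the constraints, a work-conserving policy has mean total queue length $O(N)$ by Lemma \ref{lem:walk}.
With them, $J^*$ has order $N^2$ for large $N$.
Theorem 5 of \cite{zheng} gives the bound $(N+1)/2$ for this instance, so that theorem does not hold as stated.

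\subsection{Performance in General Networks}
Now let the conflict graph be arbitrary, and let $\pi$ be an admissible policy.
Let $\cS$ be a set of covered links whose arrivals are jointly independent of the arrivals outside $\cS$.
This condition is empty if $\cS$ contains all links.

Define $\pi^\circ$ as follows.
Generate an independent copy $A'$ of the arrivals on $\cS$.
Run $\pi$ on this copy together with the true arrivals outside $\cS$, and use the resulting schedule in the real network.
The policy $\pi^\circ$ is admissible, and it never observes the arrivals or queues of $\cS$.

\begin{theorem}\label{thm:general}
With $\cS$ as above, on every conflict graph, $J_i(\pi^\circ)=J_i(\pi)$ for $i\notin\cS$, and
\[
J_i(\pi^\circ)\le6J_i(\pi)+129\,b_i\qquad\text{for }i\in\cS .
\]
If all links are covered and $\cS$ contains them all, then $\pi^\circ$ is a random timetable independent of the traffic, and $J(\pi^\circ)\le6J(\pi)+129B$.
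\end{theorem}
\begin{IEEEproof}
The input given to $\pi$ has the law of the true input.
This proves the claim for $i\notin\cS$.

Fix $i\in\cS$ and omit the index.
Let $Q$ be the real queue and $Q'$ the simulated queue, which is distributed as the queue under $\pi$.
If $v=0$ they coincide, so assume $v>0$.
Put $g(t)=a+G(t)\ge0$. Starting from zero, define
\begin{align*}
x(t)&=\big(x(t-1)+\tA(t)-g(t)\big)^+,\\
y(t)&=\big(y(t-1)+\tA'(t)-g(t)\big)^+ .
\end{align*}
Then $x(t)=\max_u(X-G)(u,t]$, while $Q(t)=\max_u(A-M-G)(u,t]$.
By \eqref{eq:M}, $|x-Q|\le2$, and likewise $|y-Q'|\le2$.

We compare $x$ and $y$ through the Lyapunov function
\[
P(x,y)=x^3-\tfrac1{20}x^2y-7xy^2+8y^3 .
\]
Its derivative in the direction $(1,1)$ is $2.95x^2-14.1xy+17y^2$.
This is nonnegative because $2.95\cdot17>7.05^2$.
On the two axes $P$ equals $x^3$ and $8y^3$.
Moving diagonally down to an axis and then along it, we conclude that for $x,y,g\ge0$,
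\begin{equation}\label{eq:mono}
0\le P\big((x-g)^+,(y-g)^+\big)\le P(x,y).
\end{equation}

Next, for all real $x$ and $y$,
\begin{equation}\label{eq:refl}
P(x^+,y^+)\le P(x,y)+253\big((x^-)^3+(y^-)^3\big).
\end{equation}
Indeed, for $x,y,z,z'\ge0$,
\begin{align*}
P(x,0)-P(x,-z)&=-\tfrac1{20}x^2z+7xz^2+8z^3\le253z^3,\\
P(0,y)-P(-z,y)&=z^3+\tfrac1{20}z^2y-7zy^2\le2z^3,\\
-P(-z,-z')&=P(z,z')\le z^3+8z'^3 .
\end{align*}

Write $x,y$ for the values at time $t-1$, and $\tA,\tA'$ for the centered arrivals in slot $t$.
Since $(z-g)^+=(z^+-g)^+$, inequalities \eqref{eq:mono} and \eqref{eq:refl} give
\[
P(x(t),y(t))\le P(x+\tA,y+\tA')+253\big(|\tA|^3+|\tA'|^3\big),
\]
whatever the value of $g(t)$.
The variables $\tA$ and $\tA'$ are independent of each other and of the past.
So the conditional mean of $P(x+\tA,y+\tA')$ is
\[
P(x,y)+v\big(-4x+(24-\tfrac1{20})y\big)+9E\tA^3 .
\]
The drift of $P$ is therefore at most $v(-4x+24y+515(b-1))$.
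As $P$ starts at zero and stays nonnegative,
\[
\sum_{t<n}Ex(t)\le6\sum_{t<n}Ey(t)+129(b-1)n .
\]
Hence $\sum_{t<n}EQ(t)\le6\sum_{t<n}EQ'(t)+129\,bn$ for every $n$.
Both remaining claims follow.
\end{IEEEproof}

The proof uses nothing about the interference constraints, and $\pi$ may be arbitrarily close to optimal.
Thus, when the guaranteed rates cover the traffic, reporting queue lengths to the scheduler can save at most a factor of six, apart from the additive term.
This holds at every load and for every network size.

\section{Evaluation}
We compare MSLL with MSMW analytically.
Given weights $\kappa_i>0$, \emph{weighted MSMW} serves the frames as in Theorem \ref{thm:edf}.
It gives every other slot $t$ to a link that maximizes $\kappa_i(Q_i(t-1)+A_i(t))$.
Equal weights give the policy of \cite{zheng} for collocated networks.

One matched link is enough to defeat this rule.
That link needs a large stock, and the rule makes every other link hold as much.

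\begin{theorem}\label{thm:mw}
There is an absolute constant $c>0$ with the following property.
Fix a collocated network with $N\ge2$ and $\sum_id_i<1$, and fix any positive weights.
There are arrivals with $A_i(t)\le1$, indexed by their spare capacity $\gamma$, such that
\[
\liminf_{\gamma\to0}\frac{J(\text{weighted MSMW})}{J(\mathrm{MSLL})}\ge cN .
\]
\end{theorem}
\begin{IEEEproof}
Let link 1 have the largest weight, and give it Bernoulli arrivals of mean $d_1$.
Then $v_1>0$ and $b_1\le2$.
Put $\epsilon=1-\sum_id_i$ and take $0<\gamma\le\epsilon/2$.
Give each link $j\ge2$ the constant arrivals $d_j+m$, where $m=(\epsilon-\gamma)/(N-1)$.
Then $R(T)=B+\sqrt{v_1T}$, so $\Phi\le2B+v_1/\gamma$.
By Theorem \ref{thm:main},
\[
J(\mathrm{MSLL})\le C(2B+v_1/\gamma).
\]

Now run weighted MSMW, and fix $j\ge2$ and $t$.
Let $u+1$ be the last extra service of link $j$ up to time $t$, with $u=0$ if there is none.
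Since $\kappa_1\ge\kappa_j$, we have $Q_1(u)\le Q_j(u)+1$.
By \eqref{eq:bal}, $Q_j(t)\ge Q_j(u)+m(t-u)-3$.
Applying \eqref{eq:up} to link 1, we get
\[
Q_1(t)-Q_j(t)\le6+\max_{0\le r\le t}\big(\tA_1(r,t]-m(t-r)\big).
\]
By Lemma \ref{lem:walk}, the mean of the right side is at most $7+1/m$, which stays bounded as $\gamma\to0$.

If the policy has finite $J$, Lemma \ref{lem:single}(a) gives $q_1\ge v_1/(4\gamma)-6$.
In every case, therefore,
\[
J(\text{weighted MSMW})\ge N\Big(\frac{v_1}{4\gamma}-13-\frac1m\Big).
\]
The claim follows with $c=1/(4C)$.
\end{IEEEproof}

\section{Conclusion}
For collocated networks with i.i.d.\ arrivals of finite third moment, this paper determines the least mean total queue length under service frequency constraints, up to absolute constant factors and an additive $O(B)$ term.
MSLL attains this order without traffic statistics, while maximum weight scheduling can lose a factor $\Omega(N)$.
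On arbitrary conflict graphs, covered links with traffic independent of the rest can be scheduled from simulated arrivals, at the cost of a factor of six and an additive term of the same order.
The constants have not been optimized.
A formula for general conflict graphs, and an extension to arrivals that are correlated over time, remain open.

\section*{Appendix A}
We prove Lemma \ref{lem:fluct}, omitting the index $i$.

\textit{Part 1: covered links.}
Doob's inequality gives $\|Y^*\|\le2\sqrt{2vT}$.
If $a>0$, apply Lemma \ref{lem:walk} to $\tA$ and to $-\tA$ with $\alpha=a/12$.
This gives $\|Y^*\|\le2\sqrt2\,(12v/a+b)$.
The smaller of the two bounds is at most $34(R_i(T)+b)$.

\textit{Part 2: uncovered links.}
If $A\ge d$ almost surely, then $D=0$.
Otherwise put $m=\rho-d>0$ and $x=\theta\sqrt{vT}$, and shift time so that $t_0=0$.

Suppose that $x\le1$. Since $D\le2\max_{t\le T}|\tA(0,t]|$, Doob's inequality gives $\|D\|\le4x/\theta\le6\ln(1+x)/\theta$.

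Suppose that $x>1$.
Let $Z(0)=0$ and $Z(t)=(Z(t-1)-X(t))^+$, so that $D=\max_{t\le T}Z(t)$.
Let $h(z)=e^{\theta z}-1-\theta z$.
Then $0\le h(z^+)\le h(z)$, and $Eh(z-X(t))=h(z)+\theta m$ by the definition of $\theta$.
Thus $h(Z(t))-\theta mt$ is a supermartingale.
Stop it when $Z$ first reaches $z>0$, or at time $T$. This gives
\[
h(z)\,P(D\ge z)\le\theta mT .
\]
Since $\tA\ge-1$, Taylor's formula shows that
\[
\theta m\le e^{\theta m}-1=Ee^{-\theta\tA}-1\le\tfrac12\theta^2ve^{\theta}.
\]
For $\theta z\ge2$ we have $h(z)\ge e^{\theta z}/2$, and hence $P(D\ge z)\le x^2e^{\theta(1-z)}$.
With $z_0=1+(2+2\ln x)/\theta$, it follows that $P(D\ge z_0+y)\le e^{-\theta y}$ for all $y\ge0$.
Therefore
\[
\|D\|\le z_0+\sqrt2/\theta\le1+7\ln(1+x)/\theta . \qquad\blacksquare
\]

\section*{Appendix B}
We prove Lemma \ref{lem:single}.
Since $J(\pi)<\infty$, we have $\liminf_nE\bar Q(n)/n=0$.
Choose a subsequence along which this ratio tends to zero and along which the limits $q_i$ and $w_i=\lim EW_i(0,n]/n$ all exist.

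Along it, the mean service rate of link $i$ tends to $\rho_i+w_i$.
This rate is at least $d_i$, and the rates sum to at most 1.
So the numbers
\[
e_i=\rho_i+w_i-\max\{\rho_i,d_i\}
\]
are nonnegative and sum to at most $\gamma$.
We have $w_i=a_i+e_i$ for covered links and $w_i=e_i$ for uncovered links.

Fix a link and omit its index.
Let $Z(t)=Q(t)+M(0,t]-dt+2$.
By \eqref{eq:M}, $Q(t)+1\le Z(t)\le Q(t)+3$.
Moreover,
\[
Z(t)\le Z(t-1)+X(t)+W(t),\qquad Z(t-1)+X(t)\ge0 .
\]
Let $f$ be nonnegative, convex, nonincreasing and differentiable. Then
\[
f(Z(t))\ge f\big(Z(t-1)+X(t)\big)-|f'(0)|\,W(t).
\]
Put $\Delta f(z)=Ef(z+X(t))-f(z)$.
Admissibility makes $X(t)$ independent of $Z(t-1)$, and $f(Z(t))$ is bounded.
Summing over $t$ therefore gives, along the subsequence,
\begin{equation}\label{eq:test}
\limsup\frac1n\sum_{t<n}E\Delta f(Z(t))\le|f'(0)|\,w .
\end{equation}

\textit{Part 1: covered links.}
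Take $f(z)=((k-z)^+)^3/6$ with $k>0$.
Its second derivative $(k-z)^+$ is 1-Lipschitz.
Since $X\le\tA$, Taylor's formula gives
\[
\Delta f(z)\ge\tfrac12v(k-z)-\tfrac16(b-1)v .
\]
By \eqref{eq:test}, $v(k-q-3b)\le k^2w$.
The choice $k=2(q+3b)$ proves (a).

For (b) we may assume that $v>0$.
If $e\le a$, then (a) gives $a>0$ and $v/a\le8(q+3b)$.
If $e>a$, then $(q+3b)e\ge v/8$, so $q+3b+Te\ge\sqrt{vT/2}$.
In both cases (b) holds.

\textit{Part 2: uncovered links.}
We may assume that $\theta$ is defined, so $v>0$.
Put $x=\theta\sqrt{vT}$, $\tau=\theta+1/\sqrt{vT}$, and $\varphi(u)=Ee^{-uX}-1$.
With $m=\rho-d<1$,
\[
E|X|^3\le4\big((b-1)v+m^3\big)\le4b\,EX^2 .
\]
Apply Jensen's inequality under the probability measure with density $X^2/EX^2$.
For $0\le u\le\tau$, it gives
\[
\varphi''(u)\ge E\big(X^2e^{-\tau|X|}\big)\ge ve^{-4\tau b}.
\]
Since $\varphi(0)=\varphi(\theta)=0$, it follows that
\[
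\varphi(\tau)\ge\tfrac12\tau(\tau-\theta)\,ve^{-4\tau b}.
\]
Now take $f(z)=e^{-\tau z}$, for which $\Delta f=\varphi(\tau)f$.
By \eqref{eq:test} and Jensen's inequality, $\varphi(\tau)e^{-\tau(q+3)}\le\tau w$.
With $y=\tau(q+7b)$, the last two bounds give $2\tau Tw\ge(1+x)e^{-y}$.
Hence
\begin{align*}
\tau(q+7b+2Tw)&\ge y+(1+x)e^{-y}\ge1+\ln(1+x)\\
&\ge(1+1/x)\ln(1+x)=\tau R_i(T).
\end{align*}
Since $w_i=e_i$, this proves (b). \hfill$\blacksquare$

\end{document}
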